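# Deterministic Scheduling on an Equally Divided Uniform Channel: A Lower Bound on the Power Loss That Is Tight for Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a channel with continuous states, a scheduler needs no randomization to approach the minimum power under an average delay constraint. A practical scheduler, however, sees only which of $M$ cells contains the channel gain. In this paper, we study the power lost by the best deterministic stationary policy on $M$ equal cells. We assume uniform fading, a finite buffer, strictly convex energy, and a peak rate equal to the largest arrival burst. If the continuous optimum uses $d\ge1$ channel thresholds, we show that the loss is at least of order $M^{-2d/(d+1)}$ at typical delay budgets, while randomized policies lose only $O(M^{-2})$. For Bernoulli arrivals, we show that this order is attained at typical budgets, whatever the link parameters. It is also attained on an interval of budgets in the numerical example of Wu and Chen, where the exponent is $32/17$. The proofs reduce scheduling to a lattice point problem and use Ax's theorem to exclude degenerate lattices.

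## I. Introduction

Battery-powered wireless devices must deliver packets quickly while spending little energy. Cross-layer scheduling balances the two by choosing the transmission rate from the queue length and the channel gain. Its simplest implementation is a look-up table indexed by the queue length and a quantized gain. It is therefore important to know how fast the best table approaches the optimum as the quantization is refined.

The delay-power tradeoff has been studied extensively [1–3]. Berry and Gallager [1] treated the large-delay regime. For discrete system states, the tradeoff curve was characterized by linear programming and threshold policies in [2], [3]. In the theory of constrained Markov decision processes, Feinberg and Piunovskiy [4] showed that deterministic policies suffice in atomless discounted and uniformly absorbing models. Saldi [5] gave upper bounds on the error of state quantization when randomization is allowed.

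The closest work is by Wu and Chen [6], continued in [7]. In [6], the range of gains is divided into $M$ equal cells, and a deterministic policy with loss $O(1/M)$ is built by subdividing each cell. Policies that use only the cell index are then examined numerically for a uniform channel. The vertices of their tradeoff curve are deterministic, and are observed to move closer together as $M$ grows. When cells may be subdivided freely, the loss in our model is zero (Lemma 1). The remaining question concerns policies that use only the cell index. To our knowledge, their rate of convergence has not been determined.

In this paper, we show that this rate depends on the number $d$ of thresholds that the continuous optimum places inside the range of gains. The delay budgets split into finitely many regimes, each with a fixed $d$. Under the assumptions of Section II, we obtain the following losses in every regime. Here "typical" means outside a set of budgets of arbitrarily small measure, which may depend on $M$.

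| Policies on $M$ equal cells | Power loss |
|---|---|
| Vertices of the tradeoff curve | $\Omega(M^{-1})$ at typical budgets |
| All deterministic tables | $\Omega(M^{-2d/(d+1)})$ at typical budgets |
| Randomized tables | $O(M^{-2})$ at every budget |

We match the middle bound in three cases:

- every regime of every link with Bernoulli arrivals;
- the regime of tightest budgets of any link, where $d=1$;
- a regime with $d=16$ in the example of [6].

Thus tables cannot beat the order $1/M$ uniformly over budgets. In the matched cases with $d\ge2$, however, the best table typically beats every vertex by a power of $M$.

Several ideas come from other fields. Covering radii were used for typical knapsack integrality gaps by Aliev, Henk and Oertel [8]. The volume balance behind the exponent $2d/(d+1)$ is familiar from integer hulls of balls [9]. Our upper bound uses the nondivergence estimate of Kleinbock and Margulis [10]. The main task is to verify its hypothesis for the optimal thresholds, which we do with Ax's theorem [11].

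## II. System Model

We consider the link of [6] under assumptions satisfied by its numerical example. In each slot, $k$ packets arrive with probability $\alpha_k>0$, $0\le k\le A$, where $A\ge1$. The mean arrival rate is $\bar\alpha$. The channel gain $h$ is uniform on $(a,b]$, with $0<a<b$. Arrivals and gains are independent of each other and across slots.

Sending $s\in\{0,\dots,A\}$ packets costs energy $\xi(s)/h$, where $\xi(0)=0$. The increments $\delta_s=\xi(s)-\xi(s-1)$ satisfy $0<\delta_1<\dots<\delta_A$. The buffer size is $Q$, and $N=Q-A\ge1$. As in [6], at queue length $q$ the *residual* $q-s$ must lie in $\{0,\dots,N\}$. Bernoulli arrivals are the case $A=1$.

A *policy* is a stationary, possibly randomized, rule for choosing $s$ from $(q,h)$, together with an invariant law. Let $\pi$ and $\nu$ be the laws of the queue length and the residual, so that $\pi=\alpha*\nu$. Let $P$ be the average power and $B$ the mean residual. By Little's law, the average delay is $1+B/\bar\alpha$. The delay constraint is therefore
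$$B\le\beta:=\bar\alpha(D_{th}-1).\tag{1}$$
Let $P^*(\beta)$ be the optimal power under (1).

An *$M$-table* is a deterministic policy whose rate depends only on $q$ and on which of $M$ equal subintervals of $(a,b]$ contains $h$. It need not have threshold form. Our aim is to estimate
$$\Delta_M(\beta)=\min\{P:\ M\text{-tables with }B\le\beta\}-P^*(\beta).\tag{2}$$
Energy is charged at the true gain. Charging it at the cell midpoint would change the power of each table by only $O(M^{-2})$.

## III. The Loss Exponent Is at Most $2d/(d+1)$, with Equality for Bernoulli Arrivals

In this section, we first describe the continuous optimum. We then show that a good table corresponds to a lattice point in a thin region, and obtain the lower bound by counting. Finally, we construct such lattice points. All norms are maximum norms.

A *pair* is $e=(j,s)$ with $1\le j\le N$ and $1\le s\le A$. Put $q_e=j+s-1$ and $\pi_e=\pi_{q_e}$. A policy *holds* at $e$ if, at queue length $q_e$, it sends fewer than $s$ packets. Equivalently, it leaves a residual of at least $j$. Let $p_e$ be the probability of holding, given queue length $q_e$.

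With $t_j=\sum_{i\ge j}\nu_i$, the balance equations are
$$t_j=\sum_{s=1}^Ap_{j,s}\pi_{j+s-1}+\sum_{q\ge j+A}\pi_q,\qquad 1\le j\le N.\tag{3}$$
The right side is affine in $t$. Its linear part $J(p)$ has entries
$$J_{ji}=\sum_k\alpha_k\big[\bar p(i+k,j)-\bar p(i+k-1,j)\big],$$
where $\bar p(q,j)$ is the probability of a residual of at least $j$ given $q$.

If a policy has $p_{j,1}<1$ for all $j$, then residual $0$ is reachable from every state. In that case (3) has a unique solution, so $I-J(p)$ is invertible. If $p^0,t^0$ belong to such a policy, then (3) gives, for every policy,
$$t-t^0=(I-J(p^0))^{-1}\phi,\qquad \phi_j=\sum_s(p_{j,s}-p^0_{j,s})\pi_{j+s-1}.\tag{4}$$

The first lemma is the standard dynamic programming description of the optimum, with the regularity that we need.

**Lemma 1.** *For each $\lambda>0$, there are a unique nonnegative nondecreasing $w\in\mathbb R^N$ and a unique $g$ such that, with $W(i)=w_1+\dots+w_i$,*
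$$g+W(i)=\lambda i+\sum_k\alpha_k\,\mathbb E F(i+k,h),\qquad 0\le i\le N.\tag{5}$$
*Here $F(q,h)$ is the minimum of $\xi(s)/h+W(q-s)$ over admissible $s$. We have $\lambda+\delta_1/b\le w_1<\dots<w_N$, and $w_N<\delta_A/a$ for small $\lambda$.*

*Let $p^\lambda$ belong to the threshold policy that holds at $e=(j,s)$ exactly when $h\le x_e:=\delta_s/w_j$. Then $w$ is continuously differentiable in $\lambda$, with*
$$w'=u:=(I-J(p^\lambda)^T)^{-1}\mathbf 1\ge\mathbf 1.$$
*Every policy satisfies*
$$R_\lambda:=P+\lambda B-g=\sum_{e=(j,s)}\pi_e\,\mathbb E\big[\,|w_j-\delta_s/h|\,\mathbb I_e\big],\tag{6}$$
*where $\mathbb I_e$ indicates that, given queue length $q_e$, its decision at $e$ differs from that of the threshold policy.*

*Proof.* For nondecreasing $w$, let $m_q$ be the $q$th smallest of $w_1,\dots,w_N,\delta_1/h,\dots,\delta_A/h$. Then $F(q,h)=m_1+\dots+m_q$. Taking differences turns (5) into
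$$w=\lambda\mathbf 1+Tw,\qquad (Tw)_i=\sum_k\alpha_k\,\mathbb E m_{i+k}.\tag{7}$$
The map $T$ is order preserving and 1-Lipschitz, and it preserves nondecreasing vectors. For $\bar w_i=\delta_A/a+i\lambda/\alpha_0$, we have $m_q\le\bar w_{(q-A)^+}$, and hence $\lambda\mathbf 1+T\bar w\le\bar w$. Iterating (7) from $0$ therefore gives a solution $w\le\bar w$.

Any solution has $w_1\ge\lambda+\min(w_1,\delta_1/b)$, so $w_1\ge\lambda+\delta_1/b$. Suppose that $w_i=\dots=w_{i'}$, with $i<i'$, is a longest run of equal entries. Then (7) forces $m_i=\dots=m_{i'+A}$ almost surely. Almost surely no $\delta_s/h$ ties with another entry, so $w$ has a longer run. This contradiction shows that $w$ is strictly increasing.

For each admissible rate, the expression minimized in $F(q,h)$ equals $\xi((q-N)^+)/h+W((q-A)^+)$ plus one term for every pair with $q_e=q$. That term is $w_j$ if the rate holds at $e$, and $\delta_s/h$ otherwise. The threshold policy minimizes every term. Its decisions are consistent because $x_e$ strictly increases with $s$ when $q_e$ is fixed. Averaging (5) against $\nu$ now gives (6). Moreover,
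$$\mathbb EF(q,h)=\xi((q-N)^+)\,\mathbb Eh^{-1}+W((q-A)^+)+\sum_{e:\,q_e=q}\psi_s(w_j),\tag{8}$$
where $\psi_s(v)=\mathbb E\min(v,\delta_s/h)$.

Since $\psi_s'(w_j)=\Pr\{h\le x_e\}$, the Jacobian of $T$ is $J(p)^T$, with $p$ given by the thresholds of $w$. This matrix is nonnegative, with row sums at most one. Two solutions of (7) satisfy $(I-J(\tilde p)^T)(w-\tilde w)=0$, where $\tilde p$ averages the threshold policies along the segment between them. Since $\tilde p_{j,1}<1$, they coincide.

The implicit function theorem gives $w'=u$. As $1$ is not an eigenvalue of $J(p^\lambda)^T$, the Perron–Frobenius theorem shows that its spectral radius is below one. The Neumann series then gives $u\ge\mathbf 1$.

Finally, as $\lambda\downarrow0$, $w$ decreases to a fixed point $w^0$ of $T$ with entries at most $\delta_A/a$. The argument on runs also applies to $w^0$. Thus $m_N<m_{N+A}\le\delta_A/a$ almost surely, and $w^0_N<\delta_A/a$. ∎

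Let $\beta(\lambda)$ be the mean residual of the threshold policy. By (6), this policy is optimal for the budget $\beta(\lambda)$, and every policy satisfies
$$P-P^*(\beta(\lambda))=R_\lambda+\lambda(\beta(\lambda)-B).\tag{9}$$
Also, $g=\min(P+\lambda B)$ is concave in $\lambda$, and $g'=\beta$.

Call a pair *active* if $a<x_e<b$. Each $x_e$ strictly decreases in $\lambda$, so some $x_e$ equals $a$ or $b$ at only finitely many $\lambda$. These values cut $(0,\infty)$ into open intervals. A *regime* is such an interval with $d\ge1$ active pairs.

The function $\beta$ is continuous, is constant on the other intervals, and vanishes for large $\lambda$. Hence the regimes account for all but finitely many budgets in $(0,\beta(0+))$. At larger budgets the delay constraint costs no power, by (9).

The threshold $x_{1,A}$ is strictly the largest, and it exceeds $a$ for small $\lambda$. So the last regime, which contains the tightest budgets, has $d=1$. If $A=1$, all $N$ pairs are active for small $\lambda$, and they become inactive one at a time. Every $d\in\{1,\dots,Q-1\}$ then occurs.

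Fix a regime, and let $y(\lambda)\in(0,1)^d$ list the active coordinates of $p^\lambda$. For $z$ near $y(\lambda)$, let $\Pi_z$ be the policy with active thresholds $a+(b-a)z_e$ and unchanged inactive decisions. Its mean residual $\mathcal B(z)$ is a rational function of $z$. By (4),
$$G_e(\lambda):=\partial_e\mathcal B(y(\lambda))=u_j\pi_e.\tag{10}$$
If $(j,s)$ is active, then $p^\lambda_{i,A}>0$ for all $i\le j$. Residual $j$ is therefore recurrent, so $\pi_e>0$ and $G_e>0$.

On the regime, $w$, $y$ and $G$ are analytic, and $\beta'=G\cdot y'<0$. From now on, $\Lambda$ is a compact subinterval of the regime. Since $\beta$ is bi-Lipschitz on $\Lambda$, we measure sets of budgets by the Lebesgue measure $|\cdot|$ of the corresponding $\lambda$. Constants $c,C>0$ depend only on the link and on $\Lambda$. We write
$$\epsilon_M=M^{-2d/(d+1)}.$$

**Lemma 2.** *Let $\lambda\in\Lambda$, and let $\epsilon>0$ be small enough. For a given policy, let $z$ list its active hold probabilities.*

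*(a) If $R_\lambda\le\epsilon$, then $\|z-y(\lambda)\|\le C\sqrt\epsilon$.*

*(b) If $B\le\beta(\lambda)$ and $P\le P^*(\beta(\lambda))+\epsilon$, then*
$$\|z-y(\lambda)\|\le C\sqrt\epsilon,\qquad|\mathcal B(z)-\beta(\lambda)|\le C\epsilon.\tag{11}$$

*(c) For every $z$ near $y(\lambda)$, the policy $\Pi_z$ has $R_\lambda\le C\|z-y(\lambda)\|^2$.*

*Proof.* The weight in (6) equals $w_j|h-x_e|/h$, which is comparable to $|h-x_e|$. The probability of disagreement at $e$ is at least $|p_e-p^\lambda_e|$.

For an inactive pair, the weight is at least $c$. For an active pair, an event of probability $\theta$ has at least half of its probability on $|h-x_e|\ge\theta(b-a)/4$. Thus $R_\lambda\le\epsilon$ implies
$$\sum_{e\text{ active}}\pi_e(p_e-p_e^\lambda)^2+\sum_{e\text{ inactive}}\pi_e|p_e-p_e^\lambda|\le C\epsilon.$$
By (4) with $p^0=p^\lambda$, the law $\pi$ is within $C\sqrt\epsilon$ of the optimal queue law. Hence $\pi_e\ge c$ for active $e$, and (a) follows.

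In (b), Eq. (9) gives $R_\lambda\le\epsilon$ and $0\le\beta(\lambda)-B\le C\epsilon$. Apply (4) with $\Pi_z$ as the reference policy. Only inactive pairs contribute to $\phi$, so $|B-\mathcal B(z)|\le C\epsilon$. This proves (11).

In (c), disagreement at $e$ occurs only on an interval of length $(b-a)|z_e-y_e|$ adjoining $x_e$. Integrating the weight gives the bound. ∎

Call an $M$-table a *vertex table* if, for some $\mu>0$, it minimizes $P+\mu B$ among the randomized policies that use only $q$ and the cell index. The vertices considered in [6] are of this kind.

**Theorem 1.** *In every regime, for all large $M$ and all $0<\tau\le1$, the following hold.*

*(a) The loss of the best table satisfies*
$$\big|\{\lambda\in\Lambda:\Delta_M(\beta(\lambda))\le\tau\epsilon_M\}\big|\le C\big(\tau^{(d+1)/2}+M^{-1}\big).\tag{12}$$

*(b) For every $\lambda>0$, some randomized policy using only $q$ and the cell index meets the budget $\beta(\lambda)$ with loss at most $CM^{-2}$.*

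*(c) The set of $\lambda\in\Lambda$ for which some vertex table meets the budget with loss at most $\tau/M$ has measure at most $C\tau$.*

*Proof.* (a) Every hold probability of an $M$-table is a multiple of $1/M$. Put $\epsilon=\max(\tau\epsilon_M,M^{-2})$. For each $\lambda$ in the set, some $z\in M^{-1}\mathbb Z^d$ satisfies (11).

The $C\sqrt\epsilon$-neighborhood of the arc $y(\Lambda)$ is covered by $C\epsilon^{-1/2}$ cubes of side $C\sqrt\epsilon$. Each cube contains at most $C(M\sqrt\epsilon)^d$ lattice points. By the second inequality of (11), each point serves a set of $\lambda$ of measure at most $C\epsilon$. The total measure is at most $CM^d\epsilon^{(d+1)/2}$, which gives (12).

(b) In each cell, draw the rate from its conditional law under the threshold policy. This preserves $p^\lambda$, and hence $B$. Disagreement at $e$ is confined to the cell containing $x_e$. That cell has probability $1/M$, and the weight on it is at most $\delta_A(b-a)/(a^2M)$. Eqs. (6) and (9) give the claim.

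(c) Let $\Lambda'$ be a compact interval in the regime with $\Lambda$ in its interior. A vertex table as in the statement has $R_\lambda\le1/M$. By (b), it also has $R_\mu\le CM^{-2}$.

Suppose $\mu\notin\Lambda'$, and let $\mu'$ be the endpoint of $\Lambda'$ between $\lambda$ and $\mu$. Since $R$ is convex in the multiplier, $R_{\mu'}\le C/M$. Lemma 2(a) gives $\|y(\mu')-y(\lambda)\|\le CM^{-1/2}$, which is false for large $M$.

Thus $\mu\in\Lambda'$, and $z$ is within $C/M$ of $y(\Lambda')$. There are at most $CM$ such lattice points. By (11), each serves a set of measure at most $C\tau/M$. ∎

Next, we show that (12) is sharp when the sensitivities in (10) obey no linear relation.

**Lemma 3.** *Suppose that the $d$ functions $G_e$ are linearly independent over $\mathbb R$ on the regime. Then there is $\gamma>0$ such that, for all large $M$ and all $\tau\ge1$,*
$$\big|\{\lambda\in\Lambda:\Delta_M(\beta(\lambda))>\tau\epsilon_M\}\big|\le C\tau^{-\gamma}.\tag{13}$$

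*Proof.* If $d=1$, round $y$ down to a multiple $z$ of $1/M$. Then $\Pi_z$ is a feasible table. Its loss is at most $C/M$ by (9) and Lemma 2(c).

Let $d\ge2$. Number the active pairs, and put $f=(G_2/G_1,\dots,G_d/G_1)$ and $X=M^{1/(d+1)}$. For $n=(n_1,n')\in\mathbb R\times\mathbb R^{d-1}$, define the unimodular map
$$\Phi_\lambda(n)=\big(X^{d-1}(n_1+f(\lambda)\cdot n'),\ n'/X\big).$$

We use the following case of [10, Proposition 2.3]. If the derivatives of $f$ of orders $1,\dots,l$ span $\mathbb R^{d-1}$ at $\lambda_0$, then, within some neighborhood of $\lambda_0$, the set of $\lambda$ for which $\Phi_\lambda\mathbb Z^d$ has a nonzero vector shorter than $\eta$ has measure at most $C\eta^{1/l}$. The bound is uniform in $X\ge1$ and $0<\eta\le1$.

The function $1$ and the components of $f$ are analytic and linearly independent. So the spanning condition holds at every $\lambda_0$ for some $l$. By compactness, the exceptional subset of $\Lambda$ has measure at most $C\eta^{\gamma'}$ for some $\gamma'>0$.

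Fix a nonexceptional $\lambda$. By Minkowski's second theorem, the product of the successive minima of $\Phi_\lambda\mathbb Z^d$ is at most one. The last minimum is therefore at most $\eta^{1-d}$. Hence every point of $\mathbb R^d$ is within $\rho=d\eta^{1-d}$ of this lattice. For a constant $C_1\ge2$ to be fixed, choose $n\in\mathbb Z^d$ with
$$\|\Phi_\lambda(n-My)+(C_1\rho^2,0,\dots,0)\|\le\rho.$$
Put $z=n/M$ and $\zeta=z-y$. Since $X/M=\sqrt{\epsilon_M}$ and $X^{d-1}M=1/\epsilon_M$, we obtain
$$\|\zeta'\|\le\rho\sqrt{\epsilon_M},\qquad -2C_1\rho^2\epsilon_M\le\frac{G\cdot\zeta}{G_1}\le-\frac{C_1}{2}\rho^2\epsilon_M.$$

Suppose first that $C_1\rho\sqrt{\epsilon_M}$ is below a small constant. Then $\|\zeta\|\le C\rho\sqrt{\epsilon_M}$, and Taylor's theorem gives
$$\mathcal B(z)-\beta(\lambda)=G\cdot\zeta+O(\rho^2\epsilon_M).$$
The constants in these two estimates do not depend on $C_1$. Fixing $C_1$ large, we get $0\le\beta(\lambda)-\mathcal B(z)\le C\rho^2\epsilon_M$. Thus $\Pi_z$ is a feasible $M$-table. By (9) and Lemma 2(c), $\Delta_M\le C\rho^2\epsilon_M$.

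Otherwise $\rho^2\epsilon_M\ge c$, and the same bound holds because $\Delta_M\le\xi(A)/a$. For large $\tau$, choosing $\eta$ so that $C\rho^2=\tau$ proves (13) with $\gamma=\gamma'/(2d-2)$. Bounded $\tau$ are covered by enlarging $C$. ∎

It remains to verify linear independence. For an active pair, uniform fading gives
$$(b-a)\psi_s(w_j)=\delta_s\log w_j-aw_j+\text{const}.\tag{14}$$
So (5) is linear in $w$ and $\log w$. We exploit this through Ax's theorem [11]: if $\ell_1,\dots,\ell_r$ are analytic functions of one variable and no nontrivial rational combination of them is constant, then $\mathbb C(\ell,\exp\ell)$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma 4.** *Let $w_1,\dots,w_n$ be positive, nonconstant, analytic functions on an interval. Suppose that $L_1w+L_2\log w$ is constant, where $L_1,L_2$ are linear maps on $\mathbb R^n$ with kernels of dimension at most one. Group the $w_j$ into classes of mutually proportional functions. Then representatives of the classes are algebraically independent over $\mathbb C$. Moreover, every vector in $\ker L_2$ is constant on each class.*

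*Proof.* Modulo constants, the functions $\log w_j$ generate a finitely generated torsion-free abelian group. Let $\ell_1,\dots,\ell_r$ be a basis. Then $\log w=Z\ell+\text{const}$, where $Z$ is an integer matrix of rank $r$ with no zero row. The classes correspond to the distinct rows of $Z$.

Let $r'=\operatorname{rank}L_2Z$, so that $r'\ge r-1$. By hypothesis, the coordinates of $L_2Z\ell$ lie in $\mathbb C(\exp\ell)$. Ax's theorem gives
$$r+1\le\operatorname{trdeg}\mathbb C(\exp\ell)+r-r'.$$
Hence the functions $\exp\ell_i$ are algebraically independent, and $r'=r-1$. The latter implies $\ker L_2\subseteq\operatorname{Im}Z$, which proves the last assertion.

Differentiation gives $L_1w'\in\operatorname{Im}L_2Z$. So $w'$ stays in a fixed subspace of dimension at most $r$. The $w_j$ therefore span at most $r$ dimensions modulo constants. Distinct Laurent monomials in the $\exp\ell_i$ are linearly independent, so $Z$ has at most $r$ distinct rows. Having rank $r$, it has exactly $r$, and they are linearly independent. The corresponding monomials are thus algebraically independent. ∎

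**Lemma 5.** *If $A=1$, the functions $G_e$ are linearly independent on every regime.*

*Proof.* Index the pairs by $j$. By Lemma 1, the active pairs are $1,\dots,d$, and $p_j=0$ for $j>d$. For $0\le i\le d$, Eqs. (5), (8) and (14) give
$$(b-a)(g-\lambda i)=\delta_1(\alpha_0\log w_i+\alpha_1\log w_{i+1})-(\alpha_0bw_i+\alpha_1aw_{i+1})+c_i.\tag{15}$$
Here the $c_i$ are constants, and terms involving $w_0$ or $w_{d+1}$ are omitted.

Work modulo sequences affine in $i$, so that the left side vanishes. Up to sign, both linear maps on the right have the form $v\mapsto(\sigma_0v_i+\sigma_1v_{i+1})_i$, with $\sigma_0,\sigma_1>0$ and $v_0=v_{d+1}=0$. A kernel vector has the form
$$v_i=\gamma_0+\gamma_1i+\gamma_2(-\sigma_0/\sigma_1)^i.$$
The boundary conditions determine $\gamma_0$ and $\gamma_1$ from $\gamma_2$. So Lemma 4 applies to $w_1,\dots,w_d$.

Now regard $p_j=(\delta_1/w_j-a)/(b-a)$, $j\le d$, as a rational function, even outside $[0,1]$. Through (3) and the formula for $u$, the quantities $\nu,\pi,B,u$ become rational functions of $w_1,\dots,w_d$. By Lemma 4, a rational identity valid on the regime remains valid when one class is multiplied by a positive factor, provided that $I-J(p)$ is invertible at the new point.

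Two families of identities hold on the regime. First, $u_j/w_j$ is constant on each class, because $u=w'$. Second, differentiating (15) and using $g'=B$ gives
$$\alpha_0(1-p_i)u_i=i-B+\alpha_1p_{i+1}u_{i+1},\qquad1\le i\le d,\tag{16}$$
where the last term is absent for $i=d$.

Suppose that $\sum_j\kappa_ju_j\pi_j=0$ on the regime, and let $k$ be the least index with $\kappa_k\ne0$. Starting from any point of the regime, scale up the class of $k$ until $p_k=0$. At the new point, all $p_j<1$, and $p_j>0$ for $j<k$. Eq. (3) reads
$$\alpha_0(1-p_j)\nu_j=\alpha_1p_j\nu_{j-1}.$$
It has a unique solution of total mass one, which is positive on $\{0,\dots,k-1\}$ and zero elsewhere. Hence $I-J(p)$ is invertible, $B\le k-1$, $\pi_k>0$, and $\pi_j=0$ for $j>k$. The assumed relation therefore gives $u_k=0$.

Let $k'$ be the largest index in the class of $k$. The values $p_i$ with $k'<i\le d$ are unchanged and positive. Using (16) backward from $d$ to $k'$ gives $u_{k'}>0$. This contradicts $u_k/w_k=u_{k'}/w_{k'}$. ∎

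**Theorem 2.** *Consider any regime of a link with Bernoulli arrivals, or a regime with $d=1$ of any link in Section II. Then both (12) and (13) hold. In particular, for every $\theta>0$ there are $c_\theta,C_\theta>0$ such that, for each large $M$,*
$$c_\theta M^{-2d/(d+1)}\le\Delta_M(\beta(\lambda))\le C_\theta M^{-2d/(d+1)}\tag{17}$$
*for all $\lambda\in\Lambda$ outside a set of measure at most $\theta$. The same conclusion holds for the gap between the best table and the best randomized policy on the same cells.*

*Proof.* Linear independence follows from Lemma 5 if $A=1$, and from $G_1>0$ if $d=1$. Theorem 1(a) and Lemma 3 then give (17). The last assertion follows from Theorem 1(b), since $M^{-2}=o(\epsilon_M)$. ∎

## IV. Numerical Results

In this section, we apply the results to the example of [6], using exact arithmetic. Its parameters are $A=2$, $Q=10$, $(\alpha_0,\alpha_1,\alpha_2)=(0.4,0.3,0.3)$, $\xi(s)=2^s-1$, and $(a,b]=(0.5,10]$. Thus $N=8$ and $(\delta_1,\delta_2)=(1,2)$. By Theorem 2, the typical loss at its tightest budgets has order $1/M$. We now determine the order at the budgets where all thresholds are active.

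**Theorem 3.** *In this example, $\lambda=1/20$ lies in a regime with $d=16$. On that regime, the conclusions of Theorem 2 hold with exponent $32/17$.*

*Proof.* We first locate the regime. Eq. (7) gives $w_1-\psi_1(w_1)\ge1/20$. The left side is nondecreasing in $w_1$, and it equals $(1-\log2)/9.5<1/20$ at $w_1=0.2$. Hence $w_1>0.2$.

In row $i=8$ of (5), bound each $F$ by sending two packets. Since $g\ge0$, we obtain
$$0.7w_8\le\frac8{20}+\frac{3\log20}{9.5}<1.4.$$
So $0.2<w_j<2$ for all $j$. All sixteen thresholds $1/w_j$ and $2/w_j$ therefore lie in $(0.5,10)$.

Next, we show that $w_1,\dots,w_8$ are algebraically independent. Define $9\times8$ matrices, with rows $0\le i\le8$, by
$$(K_1v)_i=80v_{i-1}+140v_i+6v_{i+1}+3v_{i+2},$$
$$(K_2v)_i=8v_{i-1}+10v_i+9v_{i+1}+3v_{i+2},$$
where $v_j=0$ outside $1\le j\le8$. Eqs. (5), (8) and (14) become
$$190(g-\lambda i)=(2K_2\log w-K_1w)_i+c_i.\tag{18}$$

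Modulo $3$, both $[\mathbf 1\,|\,K_1]$ and $[\mathbf 1\,|\,K_2]$ are triangular with nonzero diagonal, so both are invertible. Modulo affine sequences, $K_1$ and $K_2$ thus have kernels of dimension at most one. The vector
$$v=(57598,\ 8424,\ -8727,\ 80365,\ 28710,\ -40242,\ 128539,\ 17103)$$
satisfies $(K_2v)_i=543654+81961\,i$. Its entries are distinct. By Lemma 4, every class is a singleton, and the $w_j$ are algebraically independent.

Finally, we verify the hypothesis of Lemma 3. Put $K(w)=2K_2-K_1\operatorname{diag}(w)$ and $\omega_j=u_j/w_j$. The derivative of (18) and the balance equations (3) read
$$(K(w)\omega)_i=190(g'-i),\qquad\nu^TK(w)=0,\qquad\nu^T\mathbf 1=1.\tag{19}$$
Since $[\mathbf 1\,|\,K(0)]$ is invertible, these equations define $\omega$ and $\nu$ as rational functions of $w$ that are regular at $0$. Substitution shows that $\omega(0)=-95v/81961$, which has no zero entry. It also shows that $\nu(0)=n/81961$, where
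$$n=(41728,\ 419712,\ -571584,\ 226656,\ 202320,\ -293544,\ 54324,\ 186462,\ -184113).$$
Moreover,
$$n^TK_1\equiv(3,1,2,4,3,1,2,4)\pmod5.\tag{20}$$

By (10), a linear relation among the $G_e$ has the form
$$\sum_{j=1}^8w_j\omega_j(\kappa_{j,1}\pi_j+\kappa_{j,2}\pi_{j+1})=0.$$
By algebraic independence, it holds identically in $w$. Suppose that $(\kappa_{k,1},\kappa_{k,2})\ne(0,0)$, and restrict $w$ to the $k$th coordinate axis near $0$. The relation gives $\kappa_{k,1}\pi_k+\kappa_{k,2}\pi_{k+1}=0$. For $j\ne k$, Eq. (19) gives
$$(\nu^TK_2)_j=10(\pi_j+2\pi_{j+1})=0.$$
These eight equations confine $(\pi_1,\dots,\pi_9)$ to a fixed line through the origin.

The map $\nu\mapsto(\pi_1,\dots,\pi_9)$ is invertible, because the system $10\pi_q=4\nu_q+3\nu_{q-1}+3\nu_{q-2}$ is triangular with unit diagonal modulo $2$. Since $\nu$ has total mass one, it is constant along the axis. The $k$th balance equation in (19) then gives $(n^TK_1)_k=0$, contradicting (20).

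Hence the $G_e$ are linearly independent. Theorem 1 and Lemma 3 complete the proof. ∎

## V. Conclusion

In this paper, we studied deterministic scheduling on $M$ equal cells of a uniform fading channel. In a regime with $d$ active thresholds, the best table loses at least order $M^{-2d/(d+1)}$ at typical delay budgets. This bound is tight for all links with Bernoulli arrivals, for the tightest budgets of every link in our model, and for the sixteen-threshold regime of the example in [6]. For other regimes with $A\ge2$, we proved tightness only under the linear independence condition of Lemma 3. Our constants depend on the link and on the budget interval, and we have not determined the loss at the worst budget of a regime with $d\ge2$.
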